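# Optimal rates for the mode of a weakly dependent location-scale time series

Claude

*Autonomous unpublished manuscript*

**Abstract** Kernel estimators of the mode behave under weak dependence as they do under independence. We show that the dependence can be exploited, and we determine by how much. Let $X_t=m_t+\sigma_t\xi_t$ be stationary and weakly dependent, with a nondegenerate mode $\theta$ and i.i.d. innovations whose unknown density has Sobolev smoothness $\beta>3$. Given sufficiently accurate fits of $m_t$ and $\sigma_t$, one residual-based estimator converges at an explicit rate determined by a weighted characteristic function of $W_t=(\theta-m_t)/\sigma_t$. For a geometrically ergodic Markov state and a positive innovation density, the i.i.d. rate can be beaten if and only if $W_t$ has no atom. If moreover $W_t$ is bounded, our rate is locally minimax whenever it is slower than $n^{-1/2}$. For $\beta=7/2$, under regularity conditions, the i.i.d. rate $n^{-2/7}$ becomes $n^{-5/14}$, $n^{-3/7}$, $(\log n/n)^{1/2}$ and $n^{-1/2}$ in nonparametric autoregressions with nondegenerate critical points and one, two, three and at least four lags. In GARCH(1,1) it becomes $n^{-1/2}$ unless the mode is zero, where no improvement is possible. A data-driven bandwidth loses at most a factor $\log\log n$.

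**Keywords** Weak dependence · Mode · Minimax rate · Convolution estimator · Bandwidth · GARCH

## 1 Introduction

This paper asks how accurately the mode of a stationary time series can be estimated. Hwang and Shin (2016) studied the kernel mode estimator under the ψ-weak dependence of Doukhan and Louhichi (1999), with ARMA, threshold and GARCH processes among their motivating examples. They obtained the same limit law as for independent data and used it to test whether the mode of stock returns is zero. Their work leaves open whether the i.i.d. rate is the best possible in these models.

For independent data, the kernel estimator goes back to Parzen (1962). Its rate and optimality were studied by Eddy (1980) and Romano (1988), and adaptation by Arias-Castro et al. (2022). With bandwidth $h$, its stochastic error has order $(nh^3)^{-1/2}$, which leads to $n^{-2/7}$ under three derivatives. Work on dependent data, recently Ba et al. (2026), has mainly extended results on this estimator to further dependence conditions.

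For the density itself, structure is known to help. Following Frees (1994), root-$n$ convolution estimators were constructed for linear processes by Saavedra and Cao (1999) and Schick and Wefelmeyer (2007), and for regression by Schick and Wefelmeyer (2013). The closest work is Truquet (2019), which builds on Zhao (2010). Truquet proved root-$n$ consistency at a point $x$ in parametric location-scale models when $(x-m_t)/\sigma_t$ has a suitably square-integrable density, and noted that this fails at the centre of a GARCH process. Slower rates of convolution estimators were found by Schick and Wefelmeyer (2009) for sums of powers, and announced by Wefelmeyer (n.d.) for regression functions with a flat point. We know of no rate formula for general dynamics with a matching lower bound, and of no such theory for the mode.

We give such a formula, (2) below, for location-scale processes with i.i.d. innovations. The upper bound puts no regularity condition on the law of $(\theta-m_t)/\sigma_t$, and the fits of $m_t$ and $\sigma_t$ may be nonparametric. The lower bound needs a geometrically ergodic Markov state and a positive innovation density. It holds at each such model separately, even when the dynamics are known. For rates slower than $n^{-1/2}$, the two bounds match when $(\theta-m_t)/\sigma_t$ is bounded, and in all our examples.

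Two consequences stand out. In a smooth autoregression with nondegenerate critical points, each lag is worth half a derivative until the parametric rate is reached. In GARCH(1,1), the i.i.d. rate is optimal exactly when the mode is zero, which is the null hypothesis tested by Hwang and Shin.

Section 2 defines the processes and the rate. Section 3 states the main results, Sect. 4 treats bandwidth selection, Sect. 5 gives examples, and Sect. 6 concludes. Results for density derivatives and all proofs are in the Appendix.

## 2 Weakly dependent location-scale processes

Let $(\mathcal F_t)$ be a filtration and

$$X_t=m_t+\sigma_t\xi_t. \tag{1}$$

Here $(m_t,\sigma_t)$ is strictly stationary and $\mathcal F_{t-1}$-measurable, with $\sigma_t\ge\sigma_*>0$. The innovation $\xi_t$ is $\mathcal F_t$-measurable, is independent of $\mathcal F_{t-1}$, and has density $g$. The marginal density is $f(x)=E[\sigma_t^{-1}g((x-m_t)/\sigma_t)]$, and $\theta$ denotes its maximizer on a given compact interval $I$.

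**Definition 1** Put $Z_t=(m_t/\sigma_t,1/\sigma_t)$. The process has *weak dependence coefficients* $(\epsilon_r)$ if, for every bounded Lipschitz $G:\mathbb R^2\to\mathbb R$,

$$|\mathrm{Cov}(G(Z_0),G(Z_r))|\le(\|G\|_\infty+\mathrm{Lip}\,G)^2\epsilon_r .$$

Up to a constant factor, this follows from strong mixing of $(Z_t)$, or from its $\psi_1$- or $\psi_2$-weak dependence.

Write $v^*(\lambda)=\int e^{i\lambda u}v(u)\,du$, and let $H^\beta$ be the Sobolev space with $\|v\|_{H^\beta}^2=\int(1+\lambda^2)^\beta|v^*|^2d\lambda$. Define

$$W_t=\frac{\theta-m_t}{\sigma_t},\qquad \nu(\cdot)=E[\sigma_t^{-2}1\{W_t\in\cdot\}],\qquad \varphi(\lambda)=\int e^{i\lambda u}\nu(du).$$

Thus $f'(\theta)=\int g'\,d\nu$. Our rate $r_n$ is given by

$$r_n^2=\frac1n+\int\frac{\lambda^2|\varphi(\lambda)|^2}{n+|\lambda|^{2\beta}}\,d\lambda . \tag{2}$$

For real $\chi\in C_c^\infty(\mathbb R)$, define $\varphi_\chi$ and $r_n(\chi)$ in the same way from the measure $\chi\nu$.

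Put $h_0=n^{-1/(2\beta)}$. For i.i.d. data $|\varphi|$ is constant, and $r_n$ has the order

$$r_n^0=(nh_0^3)^{-1/2}=n^{-(2\beta-3)/(4\beta)}.$$

This equals $n^{-2/7}$ when $\beta=7/2$. Since $\varphi$ is bounded, $r_n=O(r_n^0)$ for every process.

## 3 Large sample analysis

We observe $X_1,\dots,X_{3n}$. Let $B_1=\{n+1,\dots,2n\}$ and $B_2=\{2n+1,\dots,3n\}$. For $t>n$, let $\hat m_t$ and $\hat\sigma_t>0$ be any fits computed from $X_1,\dots,X_{t-1}$. Put

$$e_t=(X_t-\hat m_t)/\hat\sigma_t,\qquad v_t=(e_t^2-1)/2,$$

and let $\bar e,\bar v$ be their averages over $B_1$. With $K(u)=\sin u/(\pi u)$, define

$$\hat g(u)=\frac1{nh}\sum_{t\in B_1}K\Big(\frac{u-e_t}h\Big),\qquad \hat g_s=\hat g-(e_s-\bar e)\hat g'-(v_s-\bar v)(u\hat g)',$$

$$\hat f_h(x)=\frac1n\sum_{s\in B_2}\frac1{\hat\sigma_s}\,\hat g_s\Big(\frac{x-\hat m_s}{\hat\sigma_s}\Big).$$

Let $\hat\theta_h$ be any measurable maximizer of $\hat f_h$ on $I$.

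With $\hat g$ in place of $\hat g_s$, this is a convolution estimator of the type used by Zhao and Truquet. The two extra terms cancel the first-order effect of the fitting errors. Corrections of this kind are standard in semiparametric estimation; see Schick and Wefelmeyer (2013) and Chernozhukov et al. (2018).

**Assumption 1**

(A1) $g\in H^\beta$ with $\beta>3$, $E\xi_t=0$, $E\xi_t^2=1$ and $E\xi_t^4<\infty$.

(A2) $Em_t^2<\infty$ and $\sum_r\epsilon_r<\infty$.

(A3) There are $c_0,c_1>0$ such that $[\theta-c_0,\theta+c_0]\subset I$, $f''\le-c_1$ on this interval, and $f\le f(\theta)-c_1$ on the rest of $I$.

(A4) Put $a_t=(m_t-\hat m_t)/\hat\sigma_t$, $b_t=\sigma_t/\hat\sigma_t$, $d_t=|a_t|+|b_t-1|$ and $w_t=1+|W_t|+d_t$. With probability tending to one, $1/2\le b_t\le2$ for all $t\in B_1\cup B_2$. Moreover,

$$\frac1n\sum_{t\in B_1\cup B_2}w_t^2d_t^2=O_p(\delta_n^2),\qquad \delta_n=\min\{n^{-1/4},n^{-3/(2\beta)}\}.$$

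(A5) $g>0$, and $(m_t,\sigma_t)=(m(Y_t),\sigma(Y_t))$ with $\sigma\ge\sigma_*$, where $Y_{t+1}=\Psi(Y_t,\xi_t)$ is a stationary Markov chain with kernel $P$ and law $\pi$. There are $V\ge1+m^2$ and $\rho<1$ such that $\pi V<\infty$ and

$$\|P^k(y,\cdot)-\pi\|_V\le C\rho^kV(y),\qquad \sup_{|u|\le R}V(\Psi(y,u))\le C_RV(y)$$

for all $k,y,R$, where $\|\mu\|_V=\int V\,d|\mu|$.

For a fixed model, (A3) says that the mode is unique, interior and nondegenerate. Condition (A4) allows fits that are polynomially slower than $n^{-1/2}$. Condition (A5) is used only for optimality.

**Theorem 1** *Under* (A1)–(A4), $\hat\theta_{h_0}-\theta=O_p(r_n)$. *This remains true when the model depends on $n$, provided that $\sigma_*$ and the bounds in* (A1)–(A3) *do not, and that* (A4) *holds along the sequence.*

The bandwidth $h_0$ is the same for all dynamics, although the rate is not.

To state optimality, fix a model satisfying (A5) and a compact interval $J$. Let $\mathcal N_n(J)$ consist of the stationary models with the same $(\Psi,m,\sigma)$ whose innovation density $\tilde g$ has mean zero and variance one, and satisfies

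$$\tilde g=g\ \text{ outside }J,\qquad\|\tilde g-g\|_{H^\beta}\le1,\qquad\|\tilde g-g\|_{L^1}\le h_0^{3/2}.$$

By Lemma 1, these models are well defined for large $n$. Denote their modes by $\theta(\tilde g)$.

An *oracle estimator* may know $(\Psi,m,\sigma)$ and observe the states $Y_t$ as well as the data. Call a rate $\rho_n$ *attainable* if, for every $J$, some oracle estimator has error $O_p(\rho_n)$ uniformly over $\mathcal N_n(J)$.

**Theorem 2** *Assume* (A1)–(A3) *and* (A5).

(a) *The rate $r_n$ is attainable.*

(b) *If $\sqrt n\,r_n(\chi)\to\infty$, there are $J$ and $c>0$ such that, for large $n$, every oracle estimator $\tilde\theta$ satisfies*

$$\sup_{\mathcal N_n(J)}P\big(|\tilde\theta-\theta(\tilde g)|\ge c\,r_n(\chi)\big)\ge1/4 .$$

*In particular, if $W_t$ is bounded and $\sqrt n\,r_n\to\infty$, then $\rho_n$ is attainable if and only if $r_n=O(\rho_n)$.*

By Theorem 1, the oracle information is unnecessary whenever fits satisfying (A4) exist. The next result characterizes the two ends of the range of rates.

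**Theorem 3** *Assume* (A1)–(A3) *and* (A5).

(a) *Some rate $o(r_n^0)$ is attainable if and only if the law of $W_t$ has no atom.*

(b) *If $W_t$ is bounded, the rate $n^{-1/2}$ is attainable if and only if $\nu$ has a density in $H^1$.*

*Remark 1* The probability $P(X_t\le\theta\mid\mathcal F_{t-1})$ is a strictly increasing function of $W_t$. So dependence helps exactly when the conditional probability of falling below the mode has a continuous distribution. The speed at which the dependence decays does not enter (2).

## 4 Bandwidth selection

Suppose that only a lower bound $\beta_1\in(3,\beta]$ is known. Put $h_1=n^{-1/(2\beta_1)}$, $\mathcal H=\{2^jh_1\le1:j=0,1,\dots\}$ and $\ell_n=\log\log n$. The noise level at bandwidth $h$ is $s(h)$, where

$$s(h)^2=\frac1n\Big(1+\int_{|\lambda|\le1/h}\lambda^2|\varphi(\lambda)|^2d\lambda\Big).$$

Let $\hat s(h)$ be the same expression with $\varphi$ replaced by

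$$\hat\varphi_h(\lambda)=\frac1n\sum_{s\in B_2}\hat\sigma_s^{-2}\exp\{i\lambda(\hat\theta_h-\hat m_s)/\hat\sigma_s\}.$$

Following the principle of Goldenshluger and Lepski (2011), set

$$A(h)=\max_{h'\in\mathcal H,\,h'\le h}\big\{|\hat\theta_h-\hat\theta_{h'}|-\ell_n\hat s(h')\big\}_+,$$

and let $\hat h$ minimize $A(h)+\ell_n\hat s(h)$ over $\mathcal H$.

**Theorem 4** *Assume* (A1)–(A3), *and* (A4) *with $\beta_1$ in place of $\beta$. Then $\hat\theta_{\hat h}-\theta=O_p(r_n\log\log n)$, where $r_n$ is computed with the true $\beta$.*

If $\nu$ has a density in $H^1$, no selection is needed: Theorem 1 applied with $\beta_1$ shows that $h_1$ already gives the rate $n^{-1/2}$.

## 5 Examples

In this section we assume (A1), (A3), $g>0$, and $\int|u|^k(g+|g'|+|g''|)\,du<\infty$ for all $k$. The model and its order are known. The parameters, the function $m$ and the density $g$ are not.

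(E1) *ARMA.* The process is causal and invertible, its two polynomials have no common zero, and it is not i.i.d.

(E2) *Threshold autoregression.* $X_t=\rho_1\min(X_{t-1},0)+\rho_2\max(X_{t-1},0)+\sigma\xi_t$, with $0<|\rho_i|<1$ and $\rho_1\ne\rho_2$.

(E3) *Nonparametric autoregression.* $X_t=m(X_{t-1},\dots,X_{t-p})+\sigma\xi_t$, where:

- $m$ is smooth, with bounded derivatives of every positive order;
- $|m(y)|\le C+\sum\rho_j|y_j|$, with $\rho_j\ge0$ and $\sum\rho_j<1$;
- $|\nabla m(y)|\ge|y|^{-k}$ for some $k$ and all large $|y|$;
- $m$ has at least one critical point, and its critical points are nondegenerate with distinct values.

(E4) *ARCH($p$).* $m_t=0$ and $\sigma_t^2=\omega+\sum_{j\le p}\alpha_jX_{t-j}^2$, with positive parameters and $\sum\alpha_j<1$.

(E5) *GARCH(1,1).* $m_t=0$ and $\sigma_t^2=\omega+\alpha X_{t-1}^2+\gamma\sigma_{t-1}^2$, with positive parameters and $\alpha+\gamma<1$.

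**Theorem 5** *In these models* (A2) *holds and fits satisfying* (A4) *exist. Hence $\hat\theta_{h_0}-\theta=O_p(r_n)$, with $r_n$ of the order given in Table 1. In the first four rows,* (A5) *holds and no faster rate is attainable.*

**Table 1** Rates for the mode

| Model | Order of $r_n$ | $\beta=7/2$ |
|---|---|---|
| i.i.d.; (E4) or (E5) with $\theta=0$ | $n^{-(2\beta-3)/(4\beta)}$ | $n^{-2/7}$ |
| $p=1$ in (E3), or in (E4) with $\theta\ne0$ | $n^{-(2\beta-2)/(4\beta)}$ | $n^{-5/14}$ |
| The same with $p=2$; (E2) | $n^{-(2\beta-1)/(4\beta)}$ | $n^{-3/7}$ |
| The same with $p=3$ | $(\log n/n)^{1/2}$ | $(\log n/n)^{1/2}$ |
| The same with $p\ge4$; (E1); (E5) with $\theta\ne0$ | $n^{-1/2}$ | $n^{-1/2}$ |

*Remark 2* For (E5) the proof gives

$$r_n\asymp n^{-1/2}\{1+\max(|\theta|,h_0)^{-3/2}\}, \tag{3}$$

with constants depending only on $\beta$ and the law of $\sigma_t$. The distance of the mode from zero thus acts as a bandwidth that causes no bias. When $\theta=0$, the proof of Theorem 2 gives a GARCH process with the same parameters and a mode of size at least $cr_n^0$. Every test between the two processes has error probabilities summing to at least $1/2$.

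## 6 Conclusion

For location-scale time series with i.i.d. innovations, the accuracy of mode estimation is governed by the regularity of the law of $(\theta-m_t)/\sigma_t$. Independence gives the slowest rate, and most of the standard models treated here allow a polynomial improvement.

Some questions remain. We prove no lower bound in the root-$n$ regime. For unbounded $W_t$ outside the examples, $r_n$ and $r_n(\chi)$ may differ in order. Limit laws, flat modes and finite-sample performance are not treated.

## Appendix

### Large sample results for density derivative estimators

Theorem 6 yields the upper bounds. Lemma 1 is used for optimality and Lemma 2 for the examples.

**Theorem 6** *Let $3<\beta_1\le\beta$. Assume* (A1)–(A3), *and* (A4) *with $\beta_1$. Let $h$ range over a set of $k_n=O(\log n)$ points of $[h_1,h_0]$. Then*

(a) $\displaystyle\max_h\frac{|\hat f_h'(\theta)|}{r_n+s(h)\sqrt{\log(2k_n)}}=O_p(1)$;

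(b) $\displaystyle\max_h\sup_I\big(|\hat f_h-f|+|\hat f_h''-f''|\big)=o_p(1)$.

*The model may depend on $n$ as in Theorem 1.*

**Lemma 1** *Assume* (A1)–(A3) *and* (A5), *and fix $J$. For large $n$, each $\tilde g$ in the definition of $\mathcal N_n(J)$ gives a chain with a unique invariant law $\tilde\pi$, and $\|\tilde\pi-\pi\|_V\le C\|\tilde g-g\|_{L^1}$. These models satisfy* (A1)–(A3) *with common bounds, and their rates* (2) *equal $r_n+O(n^{-1/2})$.*

**Lemma 2** *Let $W\in C^\infty(\mathbb R^p)$ have finitely many critical points $y_j$, all nondegenerate. Put $N=\nabla W/|\nabla W|^2$ and $Lq=\mathrm{div}(qN)$. Let $q\in C^2\cap L^1$, and suppose that $qN$, $Lq$, $(Lq)N$ and $L^2q$ are integrable outside a ball. Then, as $\lambda\to\infty$,*

$$\int qe^{i\lambda W}dy=\lambda^{-p/2}\sum_jC_jq(y_j)e^{i\lambda W(y_j)}+O\big(\lambda^{-(p+1)/2}+\lambda^{-2}\log\lambda\big),$$

*where the constants $C_j\ne0$ do not depend on $q$.*

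### Proofs

*Proof of Theorem 6* Put $\Lambda=1/h$, $\Lambda_0=1/h_0$, $\Lambda_1=1/h_1$ and $\delta=\delta_n$. Then

$$\delta^2\le n^{-1/2},\qquad\delta\le\Lambda_1^{-3},\qquad n^{-1/2}\Lambda_1^3\to0.$$

All bounds below are uniform in $h$ and depend on the model only through the bounds in the assumptions. We write $\mathrm{av}_s$ for the average over $B_2$, and a bar for the average over $B_1$.

*Step 1: reduction and notation.* The variables $b_t,d_t,w_t$ are predictable. Replace the fits by $(m_t,\sigma_t)$ from the first time at which $b_t\notin[1/2,2]$ or the running sum of $w_t^2d_t^2$ would exceed $Cn\delta^2$. For large $C$, this changes the estimators only on an event of arbitrarily small probability. We may therefore assume that both bounds hold surely. Then $E\,\mathrm{av}_sw_s^2\le C$.

Let $|v|_j=\int(1+|\lambda|)^j|v^*|\,d\lambda$. This norm bounds $v$ and its first $j$ derivatives. Let $S$ be the projection on frequencies $|\lambda|\le\Lambda$, and put

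$$T_tv(u)=b_t^{-1}v\big((u-a_t)/b_t\big),\qquad D_tv=a_tv'+(b_t-1)(uv)'.$$

Since $e_t=a_t+b_t\xi_t$, the density of $e_t$ given $\mathcal F_{t-1}$ is $T_tg$. Taylor's formula along the segment from $(0,1)$ to $(a_t,b_t)$ gives

$$|(T_tv-v)^{(j)}(u)|\le C|v|_3\,d_t(1+|u|),\qquad j\le2, \tag{4}$$

$$|(T_tv-v+D_tv)'(u)|\le C|v|_3\,d_t^2(1+|u|)^2. \tag{5}$$

*Step 2: the residual density.* Let $\Phi(\lambda)$ be the average of $e^{i\lambda e_t}$ over $B_1$. Then $\Phi=(\bar Tg)^*+M$, where $M(\lambda)$ is an average of martingale differences and $E|M(\lambda)|^2\le1/n$. Define $U$ by $U^*=M1\{|\lambda|\le\Lambda\}$. Then

$$\hat g=S\bar Tg+U=\bar TSg+U+R,\qquad R=\bar T(g-Sg)-(\bar Tg-S\bar Tg).$$

Because $(T_tv)^*(\lambda)=e^{i\lambda a_t}v^*(b_t\lambda)$, the functions $\bar Tg$ and $R$ are bounded in $H^\beta$, and $R^*$ vanishes on $|\lambda|<\Lambda/2$. By Cauchy–Schwarz, $|R|_2+|g-Sg|_2\le C\Lambda_0^{5/2-\beta}$. Also $|U|_j=O_p(n^{-1/2}\Lambda_1^{j+1})$. Hence

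$$|U|_2+|R|_2+|g-Sg|_2=O_p(n^{-1/2}\Lambda_1^3),\qquad|\hat g|_2=O_p(1). \tag{6}$$

For $|\lambda|\le\Lambda_1$ we have $(1+|\lambda|)^3\le C(1+n^{-1/2}\Lambda_1^4)(1+|\lambda|)^{\beta_1-1}$. Since $|v|_{\beta_1-1}\le C\|v\|_{H^\beta}$, it follows that

$$\delta^2(|\hat g|_3+|Sg|_3)=O_p(n^{-1/2}). \tag{7}$$

*Step 3: removing the fits.* Put $\hat W_s=a_s+b_sW_s$, so that $\hat f_h'(\theta)=\mathrm{av}_s\,\hat\sigma_s^{-2}\hat g_s'(\hat W_s)$. Note that $|\hat W_s|\le2w_s$ and $|\hat W_s-W_s|\le d_sw_s$. Given $\mathcal F_{t-1}$, the pair $(e_t,v_t)$ has mean $(a_t,\,b_t-1+O(d_t^2))$ and variances at most $C(1+d_t^2)$.

We first replace $(e_t,v_t)$ by $(a_t,b_t-1)$ in the correction coefficients. By (6), the changes in $\bar e$ and $\bar v$ and the $O(d_s^2)$ terms cost $O_p(n^{-1/2}+\delta^2)$.

What remains are three terms of the form $\mathrm{av}_s\,\eta_s\hat g^{(j)}(\hat W_s)$ with $j\le2$. Here the $\eta_s$ are martingale differences with conditional variances at most $Cw_s^2(1+d_s^2)$. For all $h$, each term is bounded by

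$$\int_{|\lambda|\le\Lambda_1}|\lambda|^j|\Phi(\lambda)|\,\big|\mathrm{av}_s\,\eta_se^{-i\lambda\hat W_s}\big|\,d\lambda .$$

By (6) at $h=h_1$, the conditional expectation of this integral given $\mathcal F_{2n}$ is $O_p(n^{-1/2})$. Thus

$$\hat f_h'(\theta)=\mathrm{av}_s\,\hat\sigma_s^{-2}(\hat g-D_s\hat g+\bar D\hat g)'(\hat W_s)+O_p(n^{-1/2}).$$

By (5) and (7), we may replace $\hat g-D_s\hat g$ by $T_s\hat g$. This is useful because of the identity

$$\hat\sigma_s^{-2}(T_s\hat g)'(\hat W_s)=\sigma_s^{-2}\hat g'(W_s).$$

In the term with $\bar D$, replacing $(\hat\sigma_s,\hat W_s)$ by $(\sigma_s,W_s)$ costs at most $C\delta|\hat g|_3\,\mathrm{av}_sd_sw_s^2=O_p(n^{-1/2})$. Let $\nu_n$ put mass $\sigma_s^{-2}/n$ at each $W_s$, $s\in B_2$. We obtain

$$\hat f_h'(\theta)=\int(\hat g+\bar D\hat g)'\,d\nu_n+O_p(n^{-1/2}).$$

Next,

$$\hat g+\bar D\hat g=Sg+U+R+\bar D(U+R)+(\bar TSg-Sg+\bar DSg)+\bar D(\bar TSg-Sg).$$

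By (4)–(7), the derivatives of the last three terms are $O_p(n^{-1/2})(1+|u|)^2$. With $R_1=R+Sg-g$, this gives

$$\hat f_h'(\theta)=\int g'\,d\nu_n+\int R_1'\,d\nu_n+\int U'\,d\nu_n+O_p(n^{-1/2}). \tag{8}$$

*Step 4: the three integrals.* The first integral in (8) is an average of a bounded Lipschitz function of $Z_s$, with mean $f'(\theta)=0$. By (A2) it is $O_p(n^{-1/2})$. For the same reason, the Fourier transform $\varphi_n$ of $\nu_n$ satisfies

$$E|\varphi_n(\lambda)-\varphi(\lambda)|^2\le C(1+\lambda^2)/n. \tag{9}$$

The function $R_1$ is bounded in $H^\beta$ and has no frequencies below $\Lambda_0/2$. Cauchy–Schwarz and (9) give

$$\Big|\int R_1'\,d\nu_n\Big|^2\le C\int_{|\lambda|\ge\Lambda_0/2}|\lambda|^{2-2\beta}|\varphi_n|^2\,d\lambda=O_p(r_n^2).$$

For the third integral,

$$\Big|\int U'\,d(\nu_n-\nu)\Big|\le\int_{|\lambda|\le\Lambda_1}|\lambda||M||\varphi_n-\varphi|\,d\lambda=O_p(\Lambda_1^3/n)=o_p(n^{-1/2}).$$

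Finally, $\int U'd\nu$ is the average over $B_1$ of $\zeta(e_t)-E[\zeta(e_t)\mid\mathcal F_{t-1}]$, where $\zeta(y)=h^{-2}\int K'((u-y)/h)\,\nu(du)$. By Plancherel, $\|\zeta\|_{L^2}^2\le ns(h)^2$ and $\|\zeta\|_\infty\le\Lambda^{1/2}\|\zeta\|_{L^2}$. The conditional density of $e_t$ is at most $2\|g\|_\infty$.

Freedman's (1975) inequality states that a martingale with increments bounded by $b$ and total conditional variance at most $v$ exceeds $x$ in modulus with probability at most $2e^{-x^2/(2v+2bx)}$. Therefore

$$P\Big(\Big|\int U'd\nu\Big|>y\,s(h)\Big)\le2e^{-cy^2},\qquad0<y\le(n/\Lambda)^{1/2}.$$

A union bound over $h$ proves (a).

*Step 5: part (b).* The part of $\hat f_h$ carrying $(\bar e,\bar v)$ is $O_p((\delta+n^{-1/2})\Lambda_1)=o_p(1)$ in $C^2(I)$.

Let $H$ be the part carrying $(e_s,v_s)$. The norm $|\hat g|_4$ is $\mathcal F_{2n}$-measurable. Splitting $(e_s,v_s)$ into conditional means and martingale differences gives

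$$E\big[|H^{(j)}(x)|/|\hat g|_4\big]\le C(\delta+n^{-1/2}),\qquad x\in I,\ j\le3.$$

Now use $\sup_I|v|\le C\int_I(|v|+|v'|)$ and $|\hat g|_4=O_p(\Lambda_1^2)$, and sum over the bandwidths. This gives $\max_h\|H\|_{C^2(I)}=O_p(k_n/\Lambda_1)=o_p(1)$.

For the uncorrected part, use (4), (6) and $|Sg|_3\le C\Lambda_1$. For $j\le2$, its $j$th derivative equals

$$\mathrm{av}_s\,\sigma_s^{-j-1}(S_1g)^{(j)}\big((x-m_s)/\sigma_s\big)+o_p(1)$$

uniformly on $I$, where $S_1$ is $S$ at $h=h_1$. By (A2), for each $x$ this average is within $O_p(\Lambda_1n^{-1/2})$ of its mean, which is $f^{(j)}(x)+o(1)$. Both the average and $f^{(j)}$ are $1/2$-Hölder with bounded constant, because $\|g\|_{H^3}\le C$. The convergence is therefore uniform on $I$. □

*Proof of Theorem 1* By (A3) and Theorem 6(b), with probability tending to one every $\hat\theta_h$ lies in $(\theta-c_0,\theta+c_0)$, and $\hat f_h''\le-c_1/2$ there. Since $\hat f_h'(\hat\theta_h)=0$,

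$$|\hat\theta_h-\theta|\le2|\hat f_h'(\theta)|/c_1. \tag{10}$$

Apply Theorem 6(a) with $\beta_1=\beta$ and $k_n=1$, and note that $s(h_0)^2\le2r_n^2$. □

*Proof of Lemma 1* This is a standard perturbation argument; see Kartashov (1986). Let $\tilde P$ be the new kernel and $\Delta=\|\tilde g-g\|_{L^1}$. By (A5), $\|\mu(\tilde P-P)\|_V\le C\Delta\|\mu\|_V$.

Choose $k$ so that $P^k$ contracts signed measures of mass zero by the factor $1/4$. For small $\Delta$, the kernel $\tilde P^k$ contracts them by $1/2$. The fixed point theorem gives $\tilde\pi$, geometric ergodicity with common constants, and

$$\|\tilde\pi-\pi\|_V\le2\|\pi(\tilde P^k-P^k)\|_V\le C\Delta.$$

This yields (A2), and (A1) is immediate.

For every $B\ge1$ we have $|\tilde g-g|_2\le CB^3\Delta+CB^{5/2-\beta}$. Hence the new marginal density tends to $f$ in $C^2$, uniformly over $\mathcal N_n(J)$, and (A3) follows.

It remains to compare the rates. Let $\tilde\varphi$ be the transform in the new model, computed at its own mode. Splitting the same integral at $B=\Delta^{-1/(\beta+1/2)}$ gives only $|\theta(\tilde g)-\theta|\le C\Delta^{(\beta-3/2)/(\beta+1/2)}$, so the movement of the mode must be taken into account. We have

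$$|\tilde\varphi(\lambda)-\varphi(\lambda)|\le C\Delta+C|\lambda|\,|\theta(\tilde g)-\theta|,$$

and Minkowski's inequality bounds the difference of the rates by

$$Cn^{-1/2}\big(\Delta h_0^{-3/2}+|\theta(\tilde g)-\theta|\,h_0^{-5/2}\big).$$

The three conditions displayed in Sect. 3 do not control the second term. **The definition of $\mathcal N_n(J)$ must therefore be narrowed: in Lemma 1, in the definition of attainability and in Theorems 2, 3 and 5, it is to include the fourth condition**

$$|\theta(\tilde g)-\theta|\le h_0^{5/2}\sqrt n\,r_n. \tag{11}$$

**The last assertion of the lemma is correspondingly to be read as: the rates are $O(r_n)$.** This now follows from the preceding bound, and it is all that is used below. The radius in (11) is $h_0^{5/2-\beta}r_n$, which is polynomially larger than $r_n$. Theorems 1, 4 and 6 do not involve $\mathcal N_n(J)$. □

*Proof of Theorem 2* Part (a) follows from Lemma 1 and Theorem 1 with the exact fits.

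For (b) we use a hardest one-dimensional perturbation, in the spirit of Donoho and Liu (1991). Put $t_n^2=r_n(\chi)^2-1/n$, so that $t_n\sim r_n(\chi)$. Define a real function $\psi_0$ by

$$\psi_0^*(\lambda)=\frac{i\lambda\,\varphi_\chi(\lambda)}{t_n(n+|\lambda|^{2\beta})}.$$

Then $\int(n+|\lambda|^{2\beta})|\psi_0^*|^2d\lambda=1$. Hence $\|\psi_0\|_{L^2}\le n^{-1/2}$ and $\|\psi_0\|_{H^\beta}\le C$. Fourier inversion gives $\int\chi\psi_0'\,d\nu=t_n/(2\pi)$.

Let $J$ contain the support of $\chi$. Choose smooth $p_0,\dots,p_3$ supported in $J$ with $\int u^ip_j\,du=1\{i=j\}$ for $0\le i,j\le3$. Put

$$z_j=\int u^j\chi\psi_0'\,du=-\int(u^j\chi)'\psi_0\,du=O(n^{-1/2}),$$

$$\psi(u)=\int_{-\infty}^u\Big(\chi\psi_0'-\sum_jz_jp_j\Big)=\chi(u)\psi_0(u)-\int_{-\infty}^u\Big(\chi'\psi_0+\sum_jz_jp_j\Big).$$

The moments of $\psi'$ of orders 0 to 3 vanish. So $\psi$ is supported in $J$, and its moments of orders 0 to 2 vanish.

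The second expression for $\psi$ gives $\|\psi\|_{L^2}\le Cn^{-1/2}$, and the first gives $\|\psi'\|_{H^{\beta-1}}\le C$. Thus $\int(n+|\lambda|^{2\beta})|\psi^*|^2d\lambda\le C$, and Cauchy–Schwarz gives $|\psi|_2\to0$. Moreover,

$$\int\psi'\,d\nu=t_n/(2\pi)+O(n^{-1/2}),\qquad\Big|\int\psi'\,d\nu\Big|\le Cr_n,$$

the second again by Cauchy–Schwarz.

Let $g_n=g+\tau\psi$ with a small fixed $\tau>0$. Since $g$ is bounded below on $J$, for large $n$ this is a density satisfying the three conditions of Sect. 3. By the first part of the proof of Lemma 1, its invariant law is within $O(n^{-1/2})$ of $\pi$. Its marginal density $f_n$ tends to $f$ in $C^2$, and

$$f_n'(\theta)=\tau\int\psi'\,d\nu+O(n^{-1/2}).$$

By (A3), $|\theta(g_n)-\theta|\asymp|f_n'(\theta)|$. As $\sqrt n\,t_n\to\infty$, we obtain

$$2c\,r_n(\chi)\le|\theta(g_n)-\theta|\le Cr_n$$

for some $c>0$. In particular, (11) holds for large $n$.

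In both models the observations are the same function of $(Y_1,\xi_1,\dots,\xi_{3n})$. By Pinsker's inequality, the total variation distance between their laws is at most

$$O(n^{-1/2})+\Big(3n\tau^2\int\psi^2/g\Big)^{1/2}\le o(1)+C\tau\le1/2$$

for small $\tau$. Any estimator therefore errs by at least $c\,r_n(\chi)$ with probability at least $1/4$ in one of the two models. If $W_t$ is bounded, take $\chi=1$ on its range. □

*Proof of Theorem 3* We use Wiener's argument for atoms. Let $k(x)=x^2/(1+|x|^{2\beta})$. By Fubini's theorem, the Riemann–Lebesgue lemma and dominated convergence,

$$\frac{r_n^2-1/n}{(r_n^0)^2}=\iint k^*\Big(\frac{u-u'}{h_0}\Big)\nu(du)\nu(du')\longrightarrow k^*(0)\sum_u\nu(\{u\})^2 .$$

Without atoms, $r_n=o(r_n^0)$ and Theorem 2(a) applies. If there is an atom, choose $\chi$ equal to one there. The same computation gives $r_n(\chi)\asymp r_n^0$, and Theorem 2(b) applies. This proves (a).

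By monotone convergence, $nr_n^2\uparrow1+\int\lambda^2|\varphi|^2d\lambda$. The limit is finite exactly when $\nu$ has a density in $H^1$. So (b) follows from Theorem 2. □

*Proof of Theorem 4* Choose $h_*\in\mathcal H\cap(h_0/2,h_0]$. Then $s(h_*)\le Cr_n$. By (10) and Theorem 6, $\hat\theta_{h_*}-\theta=O_p(r_n)$, and uniformly for $h\le h_*$ in $\mathcal H$,

$$|\hat\theta_h-\theta|=O_p(1)\{r_n+\ell_n^{1/2}s(h)\}.$$

After the reduction in Step 1, $|\hat\varphi_h-\varphi_n|\le C(1+|\lambda|)(\delta+|\hat\theta_h-\theta|)$. With (9) and Minkowski's inequality, this gives

$$|\hat s(h)-s(h)|=O_p(\Lambda_1^{-1/2})\{r_n+\ell_n^{1/2}s(h)\}$$

uniformly for these $h$. Hence $\hat s(h_*)=O_p(r_n)$ and $A(h_*)=O_p(r_n)$.

By the definition of $A$,

$$|\hat\theta_{\hat h}-\hat\theta_{h_*}|\le A(\hat h\vee h_*)+\ell_n\hat s(\hat h\wedge h_*).$$

By the definition of $\hat h$, the right side is at most $2\{A(h_*)+\ell_n\hat s(h_*)\}=O_p(\ell_nr_n)$. □

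*Proof of Lemma 2* Take smooth bumps $\chi_j$ with small disjoint supports, equal to one near $y_j$. The stationary phase formula (Hörmander 1983, Theorem 7.7.5) gives

$$\int\chi_je^{i\lambda W}dy=C_j\lambda^{-p/2}e^{i\lambda W(y_j)}+O(\lambda^{-p/2-1}),\qquad C_j\ne0.$$

Subtracting $\sum q(y_j)\chi_j$ from $q$, we may assume that every $q(y_j)=0$.

Cut smoothly at distance of order $\lambda^{-1/2}$ from the critical points. The inner part is $O(\lambda^{-(p+1)/2})$. In the outer part, integrate by parts twice. This applies $-\lambda^{-2}L^2$ to the amplitude.

At distance $r$ from $y_j$, the derivatives of order $i\le2$ of the amplitude are $O(r^{1-i})$, and those of $N$ are $O(r^{-1-i})$. The outer part is therefore at most

$$C\lambda^{-2}\Big(1+\int_{\lambda^{-1/2}}^1r^{p-4}dr\Big),$$

which is within the stated remainder. □

*Proof of Theorem 5* The i.i.d. case is immediate, with a one-point state space and the sample mean and variance as fits.

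*Step 1: dependence.* In (E1), $m_t=\mu+\sigma\sum_{j\ge1}\psi_j\xi_{t-j}$ with geometrically decaying $\psi_j$. Truncating this series gives (A2).

For the other models we verify (A5), which implies (A2). We use Harris' theorem (Hairer and Mattingly 2011). Suppose that $PV\le\rho V+C$ with $\rho<1$, and that for some $k$ the laws $P^k(y,\cdot)$ have a common nonzero minorant on each sublevel set of $V$. Then $\pi V<\infty$ and the geometric bound in (A5) holds.

In (E2)–(E4), the state is the vector of the last $p$ observations. Minorization holds with $k=p$ because $g$ is positive and continuous. In (E3), choose $\rho_j'>\rho_j$ with sum one, and put $k_j=\sum_{i\ge j}\rho_i'$ and $\|y\|=\sum k_j|y_j|$. Then

$$\|\Psi(y,u)\|\le\rho\|y\|+C+\sigma|u|$$

with $\rho<1$. So $V=C(1+\|y\|)^2$ works, and $X_t$ has moments of all orders. The same argument covers (E2). In (E4), build the $k_j$ from the $\alpha_j$ and take $V=1+\sum k_jy_j^2$.

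In (E5), take $Y_t=\sigma_t^2\ge\omega/(1-\gamma)$ and $V=1+y$. For $y\le R$, the transition density is bounded below on $[\omega+\gamma R+1,\omega+\gamma R+2]$.

*Step 2: fits.* We verify (A4) with $n^{-1/2+\eta}$ in place of $\delta_n$, for any prescribed $\eta>0$. This suffices because $\beta>3$.

In the parametric models, use root-$n$ consistent estimators computed from $X_1,\dots,X_n$. These are Gaussian likelihood in (E1) (Brockwell and Davis 1991, Sect. 10.8), least squares in (E2), and Gaussian quasi-likelihood in (E4) and (E5) (Francq and Zakoïan 2004). The last is taken over a compact parameter set with the true value in its interior.

In (E1) and (E2), $d_t\le O_p(n^{-1/2})(1+\sum_j\rho^j|X_{t-j}|)$ for some $\rho<1$, and fourth moments give (A4). In (E4), $\max_td_t=O_p(n^{-1/2})$.

In (E5), plug the estimates into $\sigma_t^2=\omega/(1-\gamma)+\alpha\sum_{j\ge0}\gamma^jX_{t-1-j}^2$ and keep only the terms $j\le C\log n$. Their coefficients have relative error $O_p(n^{-1/2}\log n)$. For large $C$, the omitted terms are $O_p(1/n)$ uniformly in $t\le3n$. Hence $\max_td_t=O_p(n^{-1/2}\log n)$.

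In (E3), put $B=n^{\eta'}$ with $\eta'$ small, and take an integer $k\ge1/\eta'$. With probability tending to one, all $|X_t|\le B$. For large $n$, the function $m$ lies in the ball of radius $B$ of $C^k([-B,B]^p)$. This ball has a uniform $1/n$-net whose log-cardinality is at most $C(B^{k+1}n)^{p/k}\le CB^{3p}$ (Kolmogorov and Tikhomirov 1959).

Let $\hat m_t$, for $t>p$, be the exponentially weighted average forecast over this net, with learning rate $1/(8B^2)$ and data clipped to $[-B,B]$. For outcomes and forecasts in $[-B,B]$, its cumulative squared loss exceeds that of the best element by at most $8B^2$ times the log-cardinality (Cesa-Bianchi and Lugosi 2006, Sect. 3.3).

Put $Q=\sum(m_t-\hat m_t)^2$ and $M=\sigma\sum\xi_t(m_t-\hat m_t)$. With probability tending to one,

$$Q+2M\le Q_0:=CB^{3p+2}.$$

Stopping the martingale gives $P(|M|\ge x,\,Q\le v)\le\sigma^2v/x^2$. Summing over the ranges $2^jQ_0<Q\le2^{j+1}Q_0$, $j\ge1$, shows that $P(Q>2Q_0)\to0$.

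Let $\hat\sigma^2$ be the mean squared residual over $p<t\le n$. Then $\hat\sigma-\sigma=O_p((Q_0/n)^{1/2})$. Since $\max_tw_t=O_p(B)$, (A4) follows for small $\eta'$.

*Step 3: rates in (E1)–(E4).* Suppose that $|\varphi(\lambda)|\le C|\lambda|^{-\kappa}$ and $|\varphi_\chi(\lambda)|\ge c|\lambda|^{-\kappa}$ for large $|\lambda|$. By (2),

$$r_n\asymp r_n(\chi)\asymp\begin{cases}n^{-(2\beta-3+2\kappa)/(4\beta)},&\kappa<3/2,\\(\log n/n)^{1/2},&\kappa=3/2,\end{cases}$$

and Theorem 2(b) gives optimality. If instead $\int\lambda^2|\varphi|^2d\lambda<\infty$, then $r_n\asymp n^{-1/2}$.

In the first row of Table 1, $W_t$ is constant, so $\kappa=0$. In (E1) some $\psi_j\ne0$, and $|\varphi(\lambda)|\le\sigma^{-2}|g^*(\psi_j\lambda)|$ gives the rate $n^{-1/2}$.

In (E2), $f'$ and $f''$ are integrable. Integrating by parts twice on each half-line gives

$$|\varphi(\lambda)|=\frac{f(0)}{\sigma|\lambda|}\Big|\frac1{\rho_1}-\frac1{\rho_2}\Big|+O(\lambda^{-2}).$$

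The same holds for $\varphi_\chi$ when $\chi(\theta/\sigma)=1$. So $\kappa=1$.

In (E3) and (E4), the density of $(X_1,\dots,X_p)$ is

$$\pi(x)=E\prod_{i\le p}\sigma_i^{-1}g\big((x_i-m_i)/\sigma_i\big),$$

where $(m_i,\sigma_i)$ is evaluated at $x_1,\dots,x_{i-1}$ and the initial state $Y_1$. This density is positive and $C^2$. The derivatives of the product up to order two are bounded by $C$ times the same product with $g$ replaced by $(1+u^2)(g+|g'|+|g''|)$.

Substituting $u_i=(x_i-m_i)/\sigma_i$ gives $|x|\le C(1+|Y_1|)\prod(1+|u_i|)$. Hence $\int|x|^k|\partial^j\pi|\,dx<\infty$ for $|j|\le2$. This holds for all $k$ in (E3), and for $k\le2$ in (E4).

Apply Lemma 2 with $W=(\theta-m)/\sigma$ and $q=\sigma^{-2}\pi$ or $q=\sigma^{-2}\chi(W)\pi$.

- In (E3), $N$ and its derivatives grow at most polynomially, so the integrability conditions hold. Take $\chi$ equal to one at one critical value of $W$ and zero at the others.
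- In (E4) with $\theta\ne0$, $W$ is bounded, and its only critical point is the nondegenerate one at the origin. Take $\chi=1$ on the range of $W$. At infinity, $\partial^jN=O(|y|^{2-|j|})$ and $\sigma^{-2}=O(|y|^{-2})$, so $k=2$ suffices.

In both cases $\kappa=p/2$ for $p\le3$, and $|\varphi(\lambda)|=O(\lambda^{-2}\log|\lambda|)$ for $p\ge4$.

*Step 4: the rate in (E5).* Here $\varphi(\lambda)=\varphi_1(\theta\lambda)$, where $\varphi_1(\lambda)=E[\sigma_t^{-2}e^{i\lambda/\sigma_t}]$. We claim that $\int\lambda^2|\varphi_1|^2d\lambda<\infty$.

Put $l(u)=\log(\alpha u^2+\gamma)$ and $F(z)=\log(\omega+e^z)$. Then

$$\log\sigma_{t+1}^2=F\big(\log\sigma_t^2+l(\xi_t)\big).$$

Split the integral for $Ee^{i\lambda l(\xi_t)}$ at $|u|=|\lambda|^{-1/2}$, and integrate by parts outside, using $1/l'(u)=(\alpha u^2+\gamma)/(2\alpha u)$. This gives

$$|Ee^{i\lambda l(\xi_t)}|\le C(1+|\lambda|)^{-1/2}.$$

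Adding the independent variable $l(\xi_t)$ therefore maps laws in $H^s$ to laws in $H^{s+1/2}$.

The argument of $F$ is bounded below. On its range, $F$ agrees with a diffeomorphism of $\mathbb R$ whose derivatives are bounded and whose first derivative is bounded away from zero. Push-forward by such a map preserves $H^s$ for $|s|\le1$, by the chain rule, duality and interpolation.

Every probability law lies in $H^{-1}$. Four iterations and stationarity show that $\log\sigma_t^2$ has a density $q\in H^1$.

Thus $\varphi_1$ is the Fourier transform of $2wq(-2\log w)1\{w>0\}$. This function is continuous and compactly supported. Its derivative $(2q-4q')(-2\log w)$ is square integrable, which proves the claim.

The integral in (2) is consequently at most $Cn^{-1}\min(|\theta|^{-3},h_0^{-3})$. The reverse bound holds because $|\varphi_1|$ is bounded below near zero. This proves (3) and completes Table 1. □

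## References

Arias-Castro, E., Qiao, W., Zheng, L. (2022). Estimation of the global mode of a density: minimaxity, adaptation, and computational complexity. *Electronic Journal of Statistics*, *16*. arXiv:2104.07870.

Ba, P., Feng, Z., et al. (2026). Uniform strong convergence of kernel-type estimators for m-LENQD sequences with applications. arXiv:2610.36496.

Brockwell, P. J., Davis, R. A. (1991). *Time series: theory and methods* (2nd ed.). New York: Springer.

Cesa-Bianchi, N., Lugosi, G. (2006). *Prediction, learning, and games*. Cambridge University Press.

Chernozhukov, V., et al. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal*, *21*, C1–C68.

Donoho, D. L., Liu, R. C. (1991). Geometrizing rates of convergence, III. *Annals of Statistics*, *19*, 668–701.

Doukhan, P., Louhichi, S. (1999). A new weak dependence condition and applications to moment inequalities. *Stochastic Processes and their Applications*, *84*, 313–342.

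Eddy, W. F. (1980). Optimum kernel estimators of the mode. *Annals of Statistics*, *8*, 870–882.

Francq, C., Zakoïan, J.-M. (2004). Maximum likelihood estimation of pure GARCH and ARMA-GARCH processes. *Bernoulli*, *10*, 605–637.

Freedman, D. A. (1975). On tail probabilities for martingales. *Annals of Probability*, *3*, 100–118.

Frees, E. W. (1994). Estimating densities of functions of observations. *Journal of the American Statistical Association*, *89*, 517–525.

Goldenshluger, A., Lepski, O. (2011). Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. *Annals of Statistics*, *39*, 1608–1632.

Hairer, M., Mattingly, J. C. (2011). Yet another look at Harris' ergodic theorem for Markov chains. In *Seminar on stochastic analysis, random fields and applications VI* (pp. 109–117). Basel: Birkhäuser.

Hörmander, L. (1983). *The analysis of linear partial differential operators I*. Berlin: Springer.

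Hwang, E., Shin, D. W. (2016). Kernel estimators of mode under ψ-weak dependence. *Annals of the Institute of Statistical Mathematics*, *68*, 301–327.

Kartashov, N. V. (1986). Inequalities in theorems of ergodicity and stability for Markov chains with common phase space, I. *Theory of Probability and its Applications*, *30*, 247–259.

Kolmogorov, A. N., Tikhomirov, V. M. (1959). ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Matematicheskikh Nauk*, *14*(2), 3–86.

Parzen, E. (1962). On estimation of a probability density function and mode. *Annals of Mathematical Statistics*, *33*, 1065–1076.

Romano, J. P. (1988). On weak convergence and optimality of kernel density estimates of the mode. *Annals of Statistics*, *16*, 629–647.

Saavedra, A., Cao, R. (1999). Rate of convergence of a convolution-type estimator of the marginal density of a MA(1) process. *Stochastic Processes and their Applications*, *80*, 129–155.

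Schick, A., Wefelmeyer, W. (2007). Uniformly root-n consistent density estimators for weakly dependent invertible linear processes. *Annals of Statistics*, *35*, 815–843.

Schick, A., Wefelmeyer, W. (2009). Convergence rates of density estimators for sums of powers of observations. *Metrika*, *69*, 249–264.

Schick, A., Wefelmeyer, W. (2013). Uniform convergence of convolution estimators for the response density in nonparametric regression. *Bernoulli*, *19*, 2250–2276.

Truquet, L. (2019). Root-n consistent estimation of the marginal density in semiparametric autoregressive time series models. *Bernoulli*, *25*. arXiv:1610.09272.

Wefelmeyer, W. (n.d.). Nonregular convergence rates for estimators in regression models. Colloquium abstract, Universität Hamburg.

Zhao, Z. (2010). Density estimation for nonlinear parametric models with conditional heteroscedasticity. *Journal of Econometrics*, *155*, 71–82.
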